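# Totally Asynchronous Decentralized Learning: Equilibrium in General Stochastic Games with Any Probability Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs in multi-agent reinforcement learning usually restrict both the game and the times at which agents revise their policies. Yongacoglu, Arslan and Yüksel showed that revisions need not be simultaneous, provided that the game is weakly acyclic and the agents' learning phases are long and of comparable length. In this paper, we remove both restrictions. For every $\eta>0$, we give one algorithm under which the joint policy converges to an exact stationary equilibrium with probability at least $1-\eta$. The guarantee holds in every finite discounted stochastic game with mutually reachable states, under every fixed schedule that lets each agent revise infinitely often. Agents observe only the state and their own actions and costs, and need not know whether other agents exist. We also show that no algorithm attains $\eta=0$, even for approximate equilibria of three-player weakly acyclic games.

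## 1 Introduction

An agent that learns in a shared environment sees that environment change whenever another agent revises its policy. A common remedy is to regulate revisions. In regret testing and decentralized Q-learning, all agents hold their policies fixed over long common phases, so that each temporarily faces a Markov decision problem (MDP) [2, 3, 4].

Yongacoglu, Arslan and Yüksel [1] showed that the phases need not coincide. Their algorithm is at equilibrium with high probability in weakly acyclic games, provided that every phase length lies in $[T,RT]$. Here $T$ must be large, and the other parameters small, in a way that depends on the game. The agents therefore still need a common pace.

This paper asks whether any agreement on pace is necessary. We assume only that each agent has infinitely many opportunities to revise. An agent may be frozen for an arbitrarily long time while the others revise at every stage, and the roles may be exchanged arbitrarily often.

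The main difficulty is that a frozen agent looks like part of the environment. A learner that treats it as such will best-respond to it, and best responses can cycle. A learner that waits for it may be waiting for an agent that does not exist. We show that this difficulty costs a positive probability of failure, and that the probability can be made as small as desired.

**Contributions:**

- Theorem 1 gives an algorithm whose policies converge to an exact stationary equilibrium with probability at least $1-\eta$, in general-sum games with any number of players and under any schedule. It needs no acyclicity, genericity, bound on phase lengths, or game-dependent tuning. The limit depends only on the game, and in a team it is team optimal.
- Theorem 2 shows that probability one is unattainable. If learning rules succeed with probability tending to one whenever only one player affects the system, then in some weakly acyclic game, under some schedule, they stay away from equilibrium forever with probability at least $1/4$.

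Theorem 1 is a possibility result. Unlike the algorithm of [1], ours encodes messages in small policy changes, uses unbounded memory, and is far too slow for practical use.

**Notation:** $\|\cdot\|$ is the maximum norm. A polynomial in $y\in\mathbb R^D$ is *multi-affine* if it has the form $g(y)=\sum_{S\subseteq\{1,\dots,D\}}g_Sy^S$, where $y^S=\prod_{k\in S}y_k$. The letter $C$ denotes constants that do not depend on time and may change from line to line.

### 1.1 Organization

Section 2 gives the model and Section 3 discusses related work. Section 4 presents the algorithm and states both theorems. Section 5 outlines the proofs, which occupy Sections 6 and 7. Section 8 concludes.

## 2 Model

A stochastic game is a list
$$\mathcal G=(\mathcal N,\mathbb X,\{\mathbb A^i,c^i,\gamma^i\}_{i\in\mathcal N},P,\nu_0).$$
The players are $\mathcal N=\{1,\dots,N\}$ and the state set $\mathbb X$ is finite. Player $i$ has a finite action set $\mathbb A^i=\{0,\dots,|\mathbb A^i|-1\}$ with $|\mathbb A^i|\ge2$, a stage cost $c^i(x,\mathbf a)\in[0,1]$, and a discount factor $\gamma^i\in[0,1)$. The state evolves by $x_0\sim\nu_0$ and $x_{t+1}\sim P(\cdot|x_t,\mathbf a_t)$.

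All policies below are stationary. We identify a policy $\pi^i$ with the vector $(\pi^i(a|x))_{x\in\mathbb X,\,a\ne0}$, so the zero vector is the policy that always plays action $0$. For a joint policy $\boldsymbol\pi$, put
$$J^i(\boldsymbol\pi,x)=E^{\boldsymbol\pi}_x\Big[\sum_{t\ge0}(\gamma^i)^tc^i(x_t,\mathbf a_t)\Big].$$

**Definition 1.** A policy $\pi^i$ is an *$\epsilon$-best-response* to $\boldsymbol\pi^{-i}$ if $J^i(\pi^i,\boldsymbol\pi^{-i},x)\le J^i(\tilde\pi^i,\boldsymbol\pi^{-i},x)+\epsilon$ for all $\tilde\pi^i$ and $x$. A joint policy is an *$\epsilon$-equilibrium* if this holds for every player. When $\epsilon=0$ we omit it.

Every such game has an equilibrium [5]. A game is *weakly acyclic* if, from every deterministic joint policy, some finite sequence of single-player deterministic best responses leads to an equilibrium.

### 2.1 Revision Schedules and Learning Rules

**Assumption 1 (Local action learners).** At stage $t$, player $i$ has observed only
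$$h^i_t=\big(x_0,a^i_0,c^i(x_0,\mathbf a_0),\dots,x_{t-1},a^i_{t-1},c^i(x_{t-1},\mathbf a_{t-1}),x_t\big).$$

This is the information structure of [1]. In particular, each player can count stages.

**Definition 2.** A *schedule* is a non-random family $(\mathcal T^i)_{i\in\mathcal N}$ of infinite sets of positive integers.

Player $i$ holds a policy $\pi^i_t$ at stage $t$ and samples $a^i_t\sim\pi^i_t(\cdot|x_t)$. We require $\pi^i_t=\pi^i_{t-1}$ unless $t\in\mathcal T^i$.

**Definition 3.** A *learning rule* for player $i$ gives $\pi^i_0$ as a measurable function of a private random seed $\omega^i$. For $t\in\mathcal T^i$, it gives $\pi^i_t$ as a measurable function of $\omega^i$, $h^i_t$ and $\mathcal T^i\cap[0,t]$.

Thus a player neither chooses nor foresees its revision times, and is not told those of the others.

### 2.2 Local Models and Influence

Against a fixed $\boldsymbol\pi^{-i}$, player $i$ faces an MDP. Let $F^i(\boldsymbol\pi)$ be the vector of its mean costs and transition probabilities:
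$$\sum_{\mathbf a^{-i}}\prod_{j\ne i}\pi^j(a^j|x)\,c^i(x,\mathbf a),\qquad \sum_{\mathbf a^{-i}}\prod_{j\ne i}\pi^j(a^j|x)\,P(x'|x,\mathbf a).$$
There are $M^i=|\mathbb X||\mathbb A^i|(|\mathbb X|+1)$ entries, indexed by $(x,a^i)$ and $(x,a^i,x')$. Each is affine in every $\pi^j$, and so is a multi-affine polynomial in $\boldsymbol\pi$. The values of $F^i$ at deterministic policies determine $c^i$ and $P$.

For $j\ne i$, we say that $j$ *influences* $i$, written $j\to i$, if $c^i$ or $P$ depends on $a^j$. Equivalently, $F^i$ depends on $\pi^j$. Let $\mathrm{An}(i)$ consist of $i$ and all players with a directed path to $i$. The kernel and the costs of these players depend only on actions within $\mathrm{An}(i)$. They therefore define a game $\mathcal G_i$ with player set $\mathrm{An}(i)$.

### 2.3 A Canonical Equilibrium

Player $i$ can hope to learn only $\mathcal G_i$. We need an equilibrium whose $i$th component is determined by that game.

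Process the strongly connected components of the influence graph so that each comes after all its ancestors. For a component $W$, fix the policies already assigned, and let the unprocessed players outside $W$ play action $0$. This defines a game among the players of $W$, whose equilibrium set is non-empty and compact. Among its equilibria that minimize $\sum_{k\in W}\sum_xJ^k(\cdot,x)$, assign to $W$ the lexicographically least.

Call the resulting joint policy $\boldsymbol\pi^*(\theta)$, where $\theta=(P,(c^k,\gamma^k)_k)$ is the parameter of the game. Let $\Theta$ be the set of all parameters with given player, state and action sets. We write $\boldsymbol\pi^*$ for the canonical equilibrium of $\mathcal G$, and $\theta_i$ for the parameter of $\mathcal G_i$.

**Lemma 1.**

(a) $\boldsymbol\pi^*$ is an equilibrium, and $\pi^{*i}=\pi^{*i}(\theta_i)$ for every $i$.

(b) If $\mathcal G$ is a team, meaning that all players have the same cost and discount factor, then $\boldsymbol\pi^*$ minimizes the common cost from every state.

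(c) $\Theta$ is a union of compact sets $\Gamma_1,\Gamma_2,\dots$, on each of which $\boldsymbol\pi^*(\cdot)$ is Hölder continuous.

*Proof.* (a) Policies assigned after the component of $i$ do not affect $i$'s MDP. The construction on $\mathrm{An}(i)$ uses only $\theta_i$.

(b) The players whose actions affect the cost or the kernel, if there are any, form one component with no outside ancestors. An optimal deterministic policy of the centralized MDP is an equilibrium and minimizes every term of the sum. Hence every minimizer of the sum is optimal from every state.

(c) Each $J^k$ is a rational function of $(\theta,\boldsymbol\pi)$, and there are finitely many possible influence graphs. The construction is therefore given by a first-order formula over the reals. By the Tarski–Seidenberg theorem, the graph of $\boldsymbol\pi^*(\cdot)$ is semialgebraic.

Every semialgebraic set is a finite union of sets semialgebraically homeomorphic to open cubes [6, §2.3]. The graph is thus a countable union of compact semialgebraic sets. Let $\Gamma_p$ be their projections to $\Theta$. On $\Gamma_p$, the map has a compact graph and so is continuous.

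The Łojasiewicz inequality [6, §2.6] states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\alpha$ for some $\alpha>0$. Apply it on $\Gamma_p\times\Gamma_p$ with $f=\|\theta-\theta'\|$ and $g=\|\boldsymbol\pi^*(\theta)-\boldsymbol\pi^*(\theta')\|$. ∎

We fix one such sequence $(\Gamma_p)$ for each choice of player, state and action sets.

## 3 Related Work

### 3.1 Regret Testers and Other Local Action Learners

Foster and Young [2] introduced regret testing for two-player repeated games. Germano and Lugosi [3] obtained almost sure convergence to equilibrium in generic repeated games with any number of players. Arslan and Yüksel [4] brought the approach to weakly acyclic stochastic games, and later work treats team optimality [7] and symmetric games [8]. All of these use common revision times. Whether convergence survives asynchrony is discussed heuristically in [9] and posed as a question in the survey [10]. The closest result to ours is that of [1], described above.

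Recent guarantees of convergence to Nash equilibrium continue to use special structure. Examples are zero-sum or identical interests [11], independent chains with a stability condition [12], and weak acyclicity [13].

### 3.2 Asynchronous Dynamics

Requiring only infinitely many updates from each component is standard for asynchronous fixed point iterations and single-agent Q-learning [14, 15]. Those results rest on contraction or monotonicity, which general games lack. Asynchronous fictitious play is analyzed in [16] for potential games, with asymptotically equal update counts.

Jaggard, Lutz, Schapira and Wright [17] study deterministic bounded-recall dynamics in which players ignore their own past actions. They show that some fair schedule prevents convergence whenever there are several limit states. Theorem 2 allows randomization and unlimited memory. Its starting point, that a slow participant cannot be told from an absent one, goes back to Fischer, Lynch and Paterson [18].

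### 3.3 Borrowed Ideas

Viewing uncoupled learning as communication is standard [19]. Synchronized signalling through actions is used in multi-player bandits [20]. Having all players compute the same equilibrium of a known game appears in [21]. We estimate a discontinuous function by trying closed sets in a fixed order, as in [22, 23]. Vanishing random excitation comes from adaptive control [24], and Lemma 4 is an elementary relative of polynomial anti-concentration inequalities [25]. Our increasing inertia resembles backoff in multiple-access protocols.

What has to be added here is a way to signal, to determine who is playing, and to identify the game, when no player can be relied on to act by any deadline.

## 4 Totally Asynchronous Decentralized Learning

Player $i$ knows its label $i$, the sets $\mathbb X$ and $\mathbb A^i$, its discount factor, and a number $\eta\in(0,1)$. It divides the stages into consecutive *blocks* $I_1,I_2,\dots$ with $|I_n|=2^{n^2}$. Blocks serve only to organize data, and a player may have no revision time for any number of consecutive blocks. We write $\boldsymbol\pi[n]$ for the joint policy at the last stage of $I_n$.

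A player changes its policy at most once per block, and such a change is called a *move*. We first describe the records that player $i$ keeps.

**Estimates.** Let $\widehat F^i_n$ be the vector of empirical mean costs and transition frequencies in $I_n$, with entries $0$ for unvisited pairs $(x,a^i)$. Let $K^i_n$ be the smallest number of visits to a pair in $I_n$. Put
$$L^i_n=\ln\frac{2^{n^2+n+i+1}M^i}{\eta},\qquad r^i_n=\min\Big\{1,\sqrt{L^i_n/(2K^i_n)}\Big\},$$
with $r^i_n=1$ if $K^i_n=0$.

**Alarms.** For $n\ge3$, at the end of block $n+2$ the player records an *alarm at $n$* if
$$\|\widehat F^i_{n+1}-\widehat F^i_{n-1}\|>r^i_{n+1}+r^i_{n-1}.$$
In that case it *decodes* the integer nearest to
$$-\tfrac1n\log_8\|\widehat F^i_{n+2}-\widehat F^i_{n-2}\|,\tag{1}$$
provided the norm is non-zero. If this integer is at least $2$, the player adds it to a set called its *mailbox*. Nothing is ever removed from the mailbox.

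**Reports.** At the end of block $d$, the player composes a *report* with label $i$ and date $d$. The report lists:

- $|\mathbb A^i|$ and $\gamma^i$;
- the blocks up to $d$ in which the player moved, and its alarms so far;
- the triples $(\pi^i[n],\widehat F^i_n,r^i_n)$ for $n\le d$.

Real numbers are rounded to multiples of $2^{-d}$. There are countably many objects of this format. We number them once and for all by distinct integers $m\ge2$ and identify each with its number. The player adds its own reports to its mailbox. A decoded integer may be a report that nobody composed, possibly with the label of a player who does not exist.

**The roster.** For each label occurring in the mailbox, the *current report* is the one with the latest date. Consider an alarm at $n$ listed in the current report of $k$. A label $j\ne k$ is a *candidate* for this alarm if its current report lists a move in block $n-1$, $n$ or $n+1$. If there are candidates, the one whose current report has the latest date is *credited* with the alarm. All ties are broken in favour of the smaller integer.

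The *roster* $V^i$ is the smallest set of labels that contains $i$ and contains every label credited with an alarm of one of its members.

**The confidence set.** Let $d$ be the earliest date among the current reports of $V^i$. Let $\Theta$ be the parameter set for the players $V^i$ with their reported action sets. Using tildes for reported values, let $\widehat\Theta^i$ consist of those $\theta\in\Theta$ such that
$$|\gamma^k_\theta-\tilde\gamma^k|\le2^{-d},\qquad \big\|F^k_\theta(\tilde{\boldsymbol\pi}[n])-\widetilde F^k_n\big\|\le\tilde r^k_n+1/d.\tag{2}$$
These conditions are imposed for all $k\in V^i$, the second for all blocks $n\le d$ in which no member of $V^i$ reports a move. Before the player's first report, put $\widehat\Theta^i=\varnothing$.

If $\widehat\Theta^i\ne\varnothing$, take the least $p$ such that $\widehat\Theta^i$ meets $\Gamma_p$. Let $\hat\theta^i$ be the lexicographically least point of the compact set $\widehat\Theta^i\cap\Gamma_p$.

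---

**Algorithm 1 (for player $i$).**

*Initialize* $\pi^i_0$ arbitrarily, the level $\ell=1$, the target policy $\phi=0$, and an empty mailbox.

*When to move.* Suppose $I_n$ is the $q$th block that meets $\mathcal T^i$. At the first revision time in $I_n$, move with probability $1/q$. At all other times, keep the current policy. Moves alternate between draws and signals, starting with a draw.

*A draw in block $n$.*

1. If $\widehat\Theta^i$ is non-empty and has diameter at most $2^{-\ell}$, set $\phi\leftarrow\pi^{*i}(\hat\theta^i)$ and $\ell\leftarrow\ell+1$.
2. Select the least $m\le\sqrt n$ in the mailbox that has not been selected before. If there is none, set $m=1$.
3. Sample vectors $v$ and $u$, of the dimension of $\pi^i$, with independent coordinates uniform on $[1/(4|\mathbb A^i|),\,1/(2|\mathbb A^i|)]$.
4. Put $\rho=1/\ell$ and adopt the policy $(1-\rho)\phi+\rho u$.

*A signal in block $n$.* With $\phi,\rho,m,u,v$ from the preceding draw, adopt the policy
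$$(1-\rho)\phi+\rho\,(u+8^{-mn}v).$$

---

The vectors $u$, $v$ and $u+8^{-mn}v$ are policies giving every action probability at least $1/(4|\mathbb A^i|)$. Throughout block $n$ we have $\rho\ge1/(n+1)$.

### 4.1 Assumptions

**Assumption 2.** For all states $x,x'$, some finite sequence of joint actions leads from $x$ to $x'$ with positive probability.

**Assumption 3.** The players' seeds, the randomizations used to sample actions, and the noise driving transitions are mutually independent. In Algorithm 1, all coin tosses and all vectors $u,v$ are mutually independent.

These correspond to the reachability and independence assumptions of [1].

### 4.2 Theorem Statements

**Theorem 1.** *Let $\eta\in(0,1)$, let Assumptions 1–3 hold, and let every player use Algorithm 1. For every schedule and every initial joint policy,*
$$\Pr\Big(\lim_{t\to\infty}\boldsymbol\pi_t=\boldsymbol\pi^*\Big)\ge1-\eta.$$

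The theorem concerns the policies actually played, including their experimentation. The bound is uniform over games, numbers of players and schedules. By conditioning, it also covers random schedules that are independent of the randomness in Assumption 3.

For the converse, let $\mathcal C$ be the class of games with three players, two actions each, $\mathbb X=\{0,1,2,3\}$, $x_0=0$, costs $c^i(x,\mathbf a)=\mathbf 1\{x=i\}$, common discount factor $\gamma=1/200$, and all transition probabilities at least $1/16$. Only the kernel varies within $\mathcal C$. Put $\epsilon_0=\gamma^2/8$.

Call a game in $\mathcal C$ *solitary* if its kernel depends on the action of at most one player. A solitary game is weakly acyclic, since one best response by that player produces an equilibrium.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and fix any three learning rules. Suppose that*
$$\Pr(\boldsymbol\pi_t\text{ is an }\epsilon_0\text{-equilibrium})\to1\tag{3}$$
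*in every solitary game under every schedule. Then there are a weakly acyclic game in $\mathcal C$ and a schedule for which*
$$\Pr(\boldsymbol\pi_t\text{ is not an }\epsilon_0\text{-equilibrium for any }t\ge0)\ge1/4.$$

In particular, no rules satisfy (3) in all weakly acyclic games of $\mathcal C$ under all schedules. Almost sure convergence to equilibrium implies (3), so no algorithm achieves Theorem 1 with $\eta=0$.

## 5 Proof Overview

The proof of Theorem 1 has three steps.

First, moving with probability $1/q$ eventually separates all moves in time, whatever the schedule. An influenced player can then measure the effect of each move. This effect equals $8^{-mn}$ up to an unknown gain. The random draws keep that gain at least polynomially large, so (1) eventually recovers $m$.

Second, early decoding errors may have created fictitious players. They cannot be dismissed for being silent, because real players may also be silent for arbitrarily long. However, with probability $1-\eta$ every alarm was caused by a real move. Its author eventually says so in a report newer than every false report, which removes the fictitious players from the roster. A real player stays on the roster, because some alarm has no other candidate.

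Third, the players must identify the game from policies that are themselves converging, at unrelated speeds. A scale-invariant anti-concentration bound shows that the vanishing perturbations still distinguish the true game from every other.

For Theorem 2, a change of measure shows that a rule satisfying (3) must best-respond to frozen opponents after any finite history. Long solo runs then force a best-response cycle.

## 6 Proof of Theorem 1

### 6.1 A Supporting Result on Move Times

**Lemma 2.** Almost surely, every player moves infinitely often, and only finitely many pairs of distinct moves occur in blocks whose indices differ by at most $3$.

*Proof.* Let $p^i_n$ be the probability that $i$ moves in block $n$. These events are independent, and the non-zero terms of $(p^i_n)_n$ are $1,\frac12,\frac13,\dots$. The first claim follows from the second Borel–Cantelli lemma. Since $p^i_np^j_{n'}\le\frac12\big((p^i_n)^2+(p^j_{n'})^2\big)$, the expected number of close pairs is at most $7N\sum_{i,n}(p^i_n)^2<\infty$. ∎

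For the rest of Section 6, we condition on an outcome of the coin tosses with these two properties. The times and types of all moves are then non-random, and the remaining randomness has its original law. It suffices to prove the theorem under this conditioning.

### 6.2 A Supporting Result on Estimates

Let $\mathcal E$ be the event that
$$\|\widehat F^i_n-F^i(\boldsymbol\pi[n])\|\le r^i_n$$
for every player $i$ and every block $n$ in which no influencer of $i$ moves.

**Lemma 3.**

(a) $\Pr(\mathcal E)\ge1-\eta$.

(b) On $\mathcal E$, whenever $i$ has an alarm at $n$, some influencer of $i$ moves in block $n-1$, $n$ or $n+1$.

(c) Almost surely, $r^i_n\le2^{-n^2/3}$ for all $i$ and all large $n$.

*Proof.* (a) If no influencer moves in $I_n$, then $F^i(\boldsymbol\pi_t)$ is constant on $I_n$ and determined at its start. Fix an entry of this vector. Let $S_\kappa$ be the sum of the centred observations at the first $\kappa$ visits in $I_n$ to the corresponding pair $(x,a^i)$, padded with zeros if there are fewer visits.

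Then $(S_\kappa)$ is a martingale whose increments lie conditionally in intervals of length one. The Azuma–Hoeffding inequality gives
$$\Pr\big(|S_\kappa|>\sqrt{\kappa L^i_n/2}\big)\le2e^{-L^i_n}.$$
A union bound over the $M^i$ entries and all $\kappa\le2^{n^2}$ bounds the failure probability for $(i,n)$ by $\eta2^{-n-i}$. The case $r^i_n=1$ is trivial. Now sum over $i,n\ge1$.

(b) Otherwise $\widehat F^i_{n-1}$ and $\widehat F^i_{n+1}$ lie within $r^i_{n-1}$ and $r^i_{n+1}$ of the same vector.

(c) Once every player has moved, each joint action has probability at least $n^{-C}$ at each stage of $I_n$. By Assumption 2, any state can be reached from any other in at most $|\mathbb X|-1$ steps. So any $|\mathbb X|$ consecutive stages of $I_n$ contain a visit to a given pair with conditional probability at least $n^{-C}$.

Apply the Azuma–Hoeffding inequality to $\lfloor2^{n^2}/|\mathbb X|\rfloor$ disjoint segments, and then the Borel–Cantelli lemma. This gives $K^i_n\ge2^{n^2}n^{-C}$ for all large $n$. Since $L^i_n=O(n^2)$, the claim follows. ∎

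### 6.3 A Supporting Result on Random Policies

**Lemma 4.** Let $(\mathcal F_k)_{k=0}^D$ be a filtration. Suppose that $y_k$ is $\mathcal F_k$-measurable, that $\rho_k>0$ is $\mathcal F_{k-1}$-measurable, and that $y_k$ has conditional density at most $B/\rho_k$ given $\mathcal F_{k-1}$. Let $g$ be a non-random multi-affine polynomial and let $\delta\in(0,\frac12]$. Then, with conditional probability at least $1-12\cdot2^DB\delta$ given $\mathcal F_0$,
$$|y_k|>2\rho_k\text{ for some }k,\qquad\text{or}\qquad|g(y)|\ge\delta^D\sum_S|g_S|\rho^S.\tag{4}$$

*Proof.* For reals $\alpha,\beta$ and $\rho>0$, consider
$$Y=\{z:\ |z|\le2\rho,\ |\alpha+\beta z|<\delta(|\alpha|+|\beta|\rho)\}.$$
If $Y\ne\varnothing$, then $(1-\delta)|\alpha|<(2+\delta)|\beta|\rho$, so $|\alpha|<5|\beta|\rho$. Hence $Y$ lies in an interval of length $12\delta\rho$.

For $S\subseteq\{k+1,\dots,D\}$, let $g^{(k)}_S$ be the coefficient of $y^S$ after $y_1,\dots,y_k$ have been substituted. Then
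$$g^{(k)}_S=g^{(k-1)}_S+g^{(k-1)}_{S\cup\{k\}}y_k,$$
and both coefficients on the right are $\mathcal F_{k-1}$-measurable. Except with conditional probability $12B\delta$, therefore, either $|y_k|>2\rho_k$ or
$$|g^{(k)}_S|\ge\delta\big(|g^{(k-1)}_S|+|g^{(k-1)}_{S\cup\{k\}}|\rho_k\big).$$

There are fewer than $2^D$ pairs $(k,S)$. If the last inequality holds for all of them, then $\Phi_k=\sum_S|g^{(k)}_S|\rho^S$ satisfies $\Phi_k\ge\delta\Phi_{k-1}$. Finally, $\Phi_D=|g(y)|$ and $\Phi_0=\sum_S|g_S|\rho^S$. ∎

To apply the lemma, reveal all randomness chronologically, ordering simultaneous moves by label. Within a draw, reveal $v$ before $u$, one coordinate at a time.

Since move times are fixed, every policy adopted at a move has the form $z+\rho u$. Here $u$ comes from the player's latest draw, and $z$ and $\rho$ are known before $u$ is revealed. This includes policies adopted at signals, because $m$ and $v$ are chosen before $u$. With $B=4\max_j|\mathbb A^j|$, we obtain:

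> **(D)** Given everything revealed before the corresponding coordinate of $u$, each coordinate of such a policy has conditional density at most $B/\rho$. Each coordinate of $v$ has conditional density at most $B$.

### 6.4 Decoding and the Roster

The *value* of a signal is its integer $m$, and the value of a draw is $0$. A move in block $n$ has value at most $\sqrt n$.

**Lemma 5.** Almost surely on $\mathcal E$, the following hold for all large $n$.

(a) If $j\to i$ and $j$ moves in block $n$, then $i$ has an alarm at $n$.

(b) If $i$ has an alarm at $n$, then exactly one move occurs in blocks $n-1,n,n+1$. It is made by an influencer of $i$, and $i$ decodes its value.

*Proof.* Let $j\to i$, and fix an entry $f$ of $F^i$ that depends on $\pi^j$. Suppose $j$ makes a move of value $m$ in block $n$. Take $n$ so large that everyone has moved earlier and no other move occurs within three blocks. Let $\Delta$ be the resulting change in $F^i$, and let $\boldsymbol\pi^{-j}$ be the other players' policies.

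At a draw, $f$ changes by
$$f(\pi^j_{\rm new},\boldsymbol\pi^{-j})-f(\pi^j_{\rm old},\boldsymbol\pi^{-j}).$$
At a signal, since $f$ is affine in $\pi^j$, it changes by $\rho8^{-mn}$ times
$$f(v,\boldsymbol\pi^{-j})-f(0,\boldsymbol\pi^{-j}).$$

Each displayed expression is a fixed non-zero multi-affine polynomial in the coordinates of its arguments. The arguments come from distinct draws, and their coordinates lie in $[0,1]$. By (D), Lemma 4 applies with all $\rho_k=1$, with $B(n+1)$ in place of $B$, and with $\delta=n^{-3}$. The failure probabilities are summable in $n$. So, almost surely, every sufficiently late move satisfies
$$n^{-C}8^{-mn}\le\|\Delta\|\le8^{-mn}.\tag{5}$$

Since $m\le\sqrt n$, Lemma 3(c) shows that the radii $r^i_{n'}$ with $|n'-n|\le3$ are $o(\|\Delta\|)$. Blocks $n-1$ and $n+1$ contain no move, so (a) holds on $\mathcal E$.

For (b), Lemma 3(b) gives a move by an influencer in a block $n'$ with $|n'-n|\le1$. For large $n$, it is the only move in blocks $n-2,\dots,n+2$. Let $m$ and $\Delta$ refer to this move. On $\mathcal E$,
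$$\|\widehat F^i_{n+2}-\widehat F^i_{n-2}\|=(1+o(1))\|\Delta\|.$$
By (5), the quantity (1) equals $mn'/n+O(n^{-1}\log n)=m+o(1)$. ∎

**Lemma 6.** Almost surely on $\mathcal E$, the following hold for each $i$. From some time on, $V^i=\mathrm{An}(i)$, the current reports of these players are genuine, and $\theta_i\in\widehat\Theta^i$. Moreover, the dates of these reports tend to infinity.

*Proof.* Call the insertion of a decoded integer into a player's mailbox *spurious* if, at that time, the integer is in no mailbox of an influencer of that player. By Lemma 5(b), there are finitely many spurious insertions. Let $Z$ be the set of integers so inserted, and let $d_0$ bound the dates of all reports in $Z$. By induction on time, every element of $i$'s mailbox either lies in $Z$ or is a report composed by a member of $\mathrm{An}(i)$.

Every element of a mailbox is eventually signalled, since only finitely many integers are smaller. By Lemma 5, if $j\to k$, then all but finitely many elements of $j$'s mailbox enter $k$'s. Following directed paths, all but finitely many reports of each member of $\mathrm{An}(i)$ reach $i$.

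Thus the dates of the current reports of $\mathrm{An}(i)$ tend to infinity. Consider times at which all these dates exceed $d_0+2$. These reports are then genuine, and every current report with a label outside $\mathrm{An}(i)$ lies in $Z$.

*The inclusion $V^i\subseteq\mathrm{An}(i)$.* Take an alarm at $n$ in the current report of some $k\in\mathrm{An}(i)$. If $n>d_0+1$, no report in $Z$ lists a move late enough to supply a candidate. If $n\le d_0+1$, then by Lemma 3(b) some $j\to k$ moved in block $n-1$, $n$ or $n+1$. This $j$ lies in $\mathrm{An}(i)$, and its current report lists the move and is newer than every report in $Z$. In both cases, no label outside $\mathrm{An}(i)$ is credited.

*The inclusion $\mathrm{An}(i)\subseteq V^i$.* For each edge $j\to k$ within $\mathrm{An}(i)$, fix a move of $j$ in a block $n>d_0+1$ to which Lemma 5 applies. Then $k$ has an alarm at $n$, and nobody else moves in blocks $n-1,n,n+1$. Once the dates exceed $n+2$, label $j$ is the only candidate for this alarm, and it remains so forever. Following edges backward from $i$ gives the inclusion.

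Finally, every influencer of a member of $\mathrm{An}(i)$ lies in $\mathrm{An}(i)$. On $\mathcal E$, the bound $\|F^k_{\theta_i}(\boldsymbol\pi[n])-\widehat F^k_n\|\le r^k_n$ therefore holds for all $k$ and $n$ used in (2). Rounding contributes an error $O(2^{-d})$, uniformly in $n$, and this is eventually below $1/d$. Hence $\theta_i\in\widehat\Theta^i$. ∎

### 6.5 Identification with Vanishing Experimentation

Write $\ell^i_t$ and $\phi^i_t$ for player $i$'s level and target at stage $t$. A target is either $0$ or is determined by finitely many reports. So there is a non-random countable set $\Psi^i$ containing $\pi^{*i}$ and all possible targets.

**Lemma 7.** Almost surely on $\mathcal E$, each $\phi^i_t$ converges to some $\phi^i_\infty\in\Psi^i$, and
$$\|\pi^i_t-\phi^i_\infty\|\le2/\ell^i_t\quad\text{for all large }t.\tag{6}$$
If $\ell^i_t\to\infty$, then $\phi^i_\infty=\pi^{*i}$.

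*Proof.* If the level is bounded, the target is eventually constant.

Suppose that the level is unbounded, and let $p$ be least with $\theta_i\in\Gamma_p$. The compact set $\bigcup_{p'<p}\Gamma_{p'}$ misses a neighbourhood of $\theta_i$. At a late increase from level $\ell$, the set $\widehat\Theta^i$ contains $\theta_i$ and has diameter at most $2^{-\ell}$. Hence $\hat\theta^i\in\Gamma_p$ and $\|\hat\theta^i-\theta_i\|\le2^{-\ell}$. By Lemma 1(a) and (c), there is $\alpha>0$ such that $\|\phi^i_t-\pi^{*i}\|\le C2^{-\alpha\ell^i_t}$ for large $t$.

In both cases, $\|\phi^i_t-\phi^i_\infty\|\le1/\ell^i_t$ eventually. Since $\|\pi^i_t-\phi^i_t\|\le1/\ell^i_t$, we obtain (6). ∎

Let $D$ be the number of coordinates of a joint policy. By Lemma 2, we can fix non-random blocks $n_1<n_2<\cdots$ that contain no moves, such that every player makes a draw between any two consecutive ones.

**Lemma 8.** Almost surely on $\mathcal E$, simultaneously for all non-zero multi-affine polynomials $g$,
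$$\limsup_{q\to\infty}\ n_q^D\,|g(\boldsymbol\pi[n_q])|>0.$$

*Proof.* Put $\delta=1/(24\cdot2^DB)$. Fix $\boldsymbol\psi\in\prod_i\Psi^i$ and a multi-affine polynomial $g'$ with rational coefficients. For $q\ge2$, let $y=\boldsymbol\pi[n_q]-\boldsymbol\psi$. Let $\rho_k$ be the reciprocal of the level, in block $n_q$, of the player to whom coordinate $k$ belongs.

Every policy in $\boldsymbol\pi[n_q]$ comes from a draw made after block $n_{q-1}$. By (D) and Lemma 4, the event (4) for $g'$ has conditional probability at least $\frac12$ given the past through block $n_{q-1}$. This event is determined by the end of block $n_q$. It therefore occurs for infinitely many $q$ almost surely. By countability, this holds for all pairs $(\boldsymbol\psi,g')$ at once.

Fix an outcome for which this statement and Lemma 7 hold, and take $\boldsymbol\psi=\boldsymbol\phi_\infty$. Given $g\ne0$, expand $g(\boldsymbol\psi+y)=\sum_Sg_Sy^S$. Choose rationals $g'_S$, with $g'_S=0$ exactly when $g_S=0$, such that
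$$|g_S-g'_S|\le2^{-D-1}\delta^D|g'_S|.$$

By (6), for large $q$ we have $|y_k|\le2\rho_k$ for all $k$. So the second alternative in (4) holds for $g'$ infinitely often. For such $q$,
$$|g(\boldsymbol\pi[n_q])|\ \ge\ |g'(y)|-2^D\sum_S|g_S-g'_S|\rho^S\ \ge\ \frac{\delta^D}2\sum_S|g'_S|\rho^S\ \ge\ \frac{\delta^D\sum_S|g'_S|}{2(n_q+1)^D}.$$
This proves the lemma. ∎

### 6.6 Proof of Theorem 1

Fix an outcome in $\mathcal E$ for which the almost sure conclusions above hold. We claim that every level tends to infinity.

Suppose instead that player $i$'s level stops at $\ell$. At every late draw, $\widehat\Theta^i$ contains $\theta_i$ and has diameter greater than $2^{-\ell}$. It thus contains a point at distance at least $2^{-\ell-1}$ from $\theta_i$. These points form a bounded sequence, so they have a limit point $\theta'\ne\theta_i$.

The date $d$ in (2) tends to infinity, so $\theta'$ has the true discount factors. It must therefore differ from $\theta_i$ in a cost or in the kernel. Hence, for some $k\in\mathrm{An}(i)$, some entry $g$ of $F^k_{\theta'}-F^k_{\theta_i}$ is a non-zero multi-affine polynomial.

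Passing to the limit in (2) with $n=n_q$ fixed gives $\|F^k_{\theta'}(\boldsymbol\pi[n_q])-\widehat F^k_{n_q}\|\le r^k_{n_q}$. On $\mathcal E$, the same bound holds for $\theta_i$. By Lemma 3(c),
$$|g(\boldsymbol\pi[n_q])|\le2\cdot2^{-n_q^2/3}\quad\text{for all large }q.$$
This contradicts Lemma 8 and proves the claim.

Lemma 7 now gives $\boldsymbol\pi_t\to\boldsymbol\pi^*$. Since $\Pr(\mathcal E)\ge1-\eta$, the theorem follows. ∎

## 7 Proof of Theorem 2

In this section, actions are written $\pm1$ and player indices are taken modulo $3$. We assume that the rules satisfy (3) in all solitary games under all schedules.

### 7.1 A Supporting Result on Solo Runs

**Lemma 9.** Fix a game in $\mathcal C$, a player $i$, and all revision times up to a stage $\tau$. Suppose that after $\tau$, player $i$ may revise at every stage and the others never revise. Then
$$\Pr(\pi^i_t\text{ is not an }\epsilon_0\text{-best-response to }\boldsymbol\pi^{-i}_\tau)\to0.$$

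*Proof.* Call this event $A_t$. Fix the other players' seeds $\omega^{-i}$ and a history $H=(x_0,\mathbf a_0,\dots,x_\tau)$. Together they determine $\boldsymbol\pi^{-i}_\tau$. Let $\mathcal G'\in\mathcal C$ be the solitary game whose kernel is obtained by averaging $P$ over $\mathbf a^{-i}\sim\boldsymbol\pi^{-i}_\tau$. Run $\mathcal G'$ with the same revision times for $i$, and let the others revise at every stage.

From stage $\tau$ on, player $i$ faces the same MDP in both games. Given $\omega^i$ and $h^i_\tau$, its future policies therefore have the same law in both.

Given the seeds, the probability of $H$ in the original game is at most the product of $i$'s action probabilities along $H$. In $\mathcal G'$, the probability of the corresponding $h^i_\tau$ is at least $16^{-\tau}$ times that product. Integrating over $\omega^i$ gives
$$\Pr(H\cap A_t\mid\omega^{-i})\le16^\tau\,{\Pr}_{\mathcal G'}(\boldsymbol\pi_t\text{ is not an }\epsilon_0\text{-equilibrium}).$$
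The right side tends to $0$ by (3). Sum over the finitely many $H$, and apply bounded convergence in $\omega^{-i}$. ∎

### 7.2 A Family of Weakly Acyclic Games

We use a version of the familiar game in which each player wants to copy its predecessor on a directed cycle. Let $b\in\{0,\pm\frac14,\pm\frac12\}$ and $s\in\{\pm1\}$. Put $s_1=1$ and $s_2=s_3=s$, so that $s_1s_2s_3=1$. Define $\mathcal G_{b,s}$ by
$$P(i|x,\mathbf a)=\frac14-\frac{s_i\,a^i(a^{i-1}-b)}{24},\qquad i=1,2,3,$$
with the remaining mass on state $0$. Each of these three probabilities is within $1/16$ of $1/4$, so $\mathcal G_{b,s}\in\mathcal C$.

Let $\mu^j(x)$ be the mean action under $\pi^j(\cdot|x)$. Say that $\pi^j$ *leans to* $e\in\{\pm1\}$ at $x$ if $e(\mu^j(x)-b)\ge1/8$.

**Lemma 10.** The game $\mathcal G_{b,s}$ is weakly acyclic. Moreover, if $\pi^{i-1}$ leans to $e$ at $x$, then every $\epsilon_0$-best-response to $\boldsymbol\pi^{-i}$ leans to $s_ie$ at $x$.

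*Proof.* Player $i$'s optimal value against $\boldsymbol\pi^{-i}$ has the form $\mathbf 1\{x'=i\}+w(x')$, with $0\le w\le\gamma/(1-\gamma)=1/199$. Playing $-s_ie$ instead of $s_ie$ at $x$ raises the probability of state $i$ by $e(\mu^{i-1}(x)-b)/12\ge1/96$. It therefore raises the optimal Q-factor by at least
$$\gamma\Big(\frac1{96}-\frac1{199}\Big)\ge\gamma^2.$$
The suboptimality of a policy $\pi^i$ at $x$ is thus at least $\gamma^2\pi^i(-s_ie|x)$. An $\epsilon_0$-best-response has $\pi^i(-s_ie|x)\le1/8$, and so $s_ie(\mu^i(x)-b)\ge\frac34-\frac12>\frac18$.

A deterministic policy leans, at each state, to the action it plays. Against deterministic policies, the unique best response is therefore $\pi^i(x)=s_i\pi^{i-1}(x)$ for all $x$. Since $s_1s_2s_3=1$, a best response by player 2 followed by one by player 3 yields an equilibrium. ∎

Call player $j$ *frustrated* if, at state $0$, the policy $\pi^{j-1}$ leans to some $e$ and $\pi^j$ leans to $-s_je$. This property does not involve $\pi^{j+1}$. Lemma 10 has two consequences.

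1. If some player is frustrated, the joint policy is not an $\epsilon_0$-equilibrium.
2. If $j$ is frustrated and $j+1$ is $\epsilon_0$-best-responding, then $j-1$ is frustrated. Indeed, its predecessor $j+1$ leans to $e'=-s_{j+1}s_je$, while $\pi^{j-1}$ leans to $e=-s_{j-1}e'$.

### 7.3 Proof of Theorem 2

The law of $\boldsymbol\pi_0$ does not depend on the kernel. For any realization, each of $\pi^1_0$ and $\pi^2_0$ fails to lean at state $0$ for at most one of the five values of $b$. For each remaining $b$, one value of $s$ makes player 2 frustrated. So at least three of the ten pairs $(b,s)$ make player 2 frustrated. By averaging, we can fix a pair for which player 2 is initially frustrated with probability at least $3/10$.

Let $(i_1,i_2,\dots)=(3,2,1,3,2,1,\dots)$ and $t_0=0$. Having fixed the schedule through $t_{k-1}$, let only player $i_k$ revise, at every stage of $(t_{k-1},t_k]$. By Lemma 9, we can choose $t_k>t_{k-1}$ so that $i_k$ is $\epsilon_0$-best-responding at $t_k$ except with probability $2^{-k}/20$. Later choices do not alter this probability, because rules do not foresee revision times. Every player receives infinitely many revision times, so this defines a schedule.

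With probability at least $\frac3{10}-\frac1{20}=\frac14$, player 2 is initially frustrated and every solo run ends in an $\epsilon_0$-best-response. On this event, consequence 2 and induction show that player $i_k-1$ is frustrated throughout $[t_{k-1},t_k]$, for every $k$. By consequence 1, no $\boldsymbol\pi_t$ is an $\epsilon_0$-equilibrium. ∎

## 8 Conclusions

Local action learners can converge to an exact stationary equilibrium in every stochastic game with mutually reachable states, with no assumption on their relative rates of revision. Any success probability below one can be guaranteed, and probability one cannot, even within the weakly acyclic games studied in [1].

Algorithm 1 relies on a common protocol, distinct labels and a common count of stages. Its analysis also requires revision times that do not react to play. We do not know whether the same guarantee holds for history-dependent schedules, or whether a substantially simpler rule achieves it.
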